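# Adaptive Volatility Optimization Finds the Global Minimum without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaVol algorithm discretizes a reversible diffusion whose volatility increases, with gain $\lambda$, in the gap between a particle's objective value and the best value seen so far. We ask whether its noise is needed, and show that for generic periodic objectives it is not. In any dimension $n$, with two or more particles drawn from any initial density, noise-free AdaVol brings every particle to the global minimizer with probability tending to one as $\lambda\to\infty$. The best particle reaches the global basin in a number of iterations bounded in probability. The consensus time has order $\lambda^{n/4}$, and we determine its limit law. These laws are the same at all inverse temperatures $\beta\ge\lambda$, although the underlying diffusion stays trapped for a time exponential in $\beta$. The proof rests on a mixing estimate for large gradient steps that remains valid across the folds of the gradient map.

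## 1 Introduction

Gradient descent with a small step stays in the basin where it starts. Gradient methods for the non-convex problem
$$\min_x F(x)$$
therefore usually add noise, as Langevin Dynamics does. Fujino [1] proposed to accelerate Langevin Dynamics with the reversible diffusion
$$dX_t=-\big(h\nabla F-\beta^{-1}\nabla_x h\big)\,dt+\sqrt{2\beta^{-1}h}\,dW_t, \tag{1}$$
where
$$h(x,c)=1+\lambda\,\phi(F(x)-c),\qquad \phi(u)=1-e^{-\vartheta(u^+)^2}.$$
The resulting algorithm, AdaVol, runs $M$ copies of the Euler–Maruyama scheme with step $\eta$ and takes $c$ to be their running minimum. The recommended gain is $\lambda=\beta$.

The experiment in [1] suggests a second mechanism. It uses $\eta=10^{-5}$ and $\lambda=10^4$ on a Rastrigin function with smoothness constant $L=2+20\pi^2$. The effective step $\eta h$ thus reaches about $0.1$, ten times the stability threshold $2/L$. This leads to our question: *does AdaVol still find the global minimum when its noise is switched off?*

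### 1.1 Our Contributions

We answer the question positively for periodic objectives and large gain. At $\beta=\infty$, AdaVol is the deterministic iteration
$$x^i_{k+1}=x^i_k-\eta\Big(1+\lambda\,\phi\big(F(x^i_k)-\min_jF(x^j_k)\big)\Big)\nabla F(x^i_k).$$
For an open dense set of smooth $F$ and any $M\ge2$, we prove the following.

- The best value converges linearly to the global minimum, after a delay that is bounded in probability as $\lambda\to\infty$ (Theorem 3.1).
- All particles converge to the minimizer with probability tending to one. The consensus time divided by $\lambda^{n/4}$ converges in law to the maximum of $M-1$ independent exponential variables (Theorem 3.2).
- The limit laws are unchanged for every $\beta\ge\lambda$, whereas the diffusion (1) needs exponential time to leave a well (Proposition 3.4).

The initial density may be supported inside a single spurious well, and the optimal value need not be known.

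### 1.2 Related Works

The convergence theorem in [1] concerns a fixed threshold and small steps, so it does not cover AdaVol itself. Engquist, Ren and Yang [2] prove global convergence for a method that resamples uniformly above a threshold. Our limiting process is of this type, but its resampling is produced by gradient steps.

Chaotic dynamics has long been used as a heuristic for global search; see for example [3]. Kong and Tao [4] relate large-step gradient descent on multiscale functions to a stochastic map, assuming that absolutely continuous invariant laws exist. Mohtashami, Jaggi and Stich [5] prove escape from local minima for certain structured classes of functions.

The swarm method of Lu, Tadmor and Zenginoglu [6] also gives longer steps to worse agents, but its guarantee is local. The global result in [7] adds noise and passes to a mean-field limit. We know of no earlier theorem in which finitely many noise-free gradient descents, coupled only through their step sizes, reach the global minimum of a generic landscape from an arbitrary initial density.

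The main obstacle is that our maps have folds. Even on the circle, strongly expanding maps with folds can have periodic sinks, and Blumenthal and Yang [8] use noise to overcome them. Hitting-time theorems based on a spectral gap [9] therefore do not apply directly. We work on a finite time horizon, as Blumenthal [10] does for area-preserving standard maps.

Two classical ideas enter the proof. Lemma A.2 is a form of Poincaré's method of arbitrary functions [11]. Averaging oscillatory integrals over directions, as in Lemma A.4, is familiar from lattice point problems [12].

## 2 Preliminaries

### 2.1 AdaVol on the Torus

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Let $F\in C^\infty(\mathbb T^n)$ satisfy $\|\nabla^2F\|\le L$, and put $F_*=\min F$. We fix $\vartheta>0$, $0<\eta<1/L$, $M\ge2$, and a probability density $\rho_0$. The Euler–Maruyama map of (1) is
$$T_{c,z}(x)=x-\eta\big(h(x,c)\nabla F(x)-\beta^{-1}\nabla_xh(x,c)\big)+\sqrt{2\eta\beta^{-1}h(x,c)}\,z .$$
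AdaVol draws $X_0^1,\dots,X_0^M$ independently from $\rho_0$ and iterates
$$X^i_{k+1}=T_{c_k,Z^i_k}(X^i_k),\qquad c_k=\min_{j\le k,\ i\le M}F(X^i_j),$$
with independent standard Gaussian vectors $Z_k^i$. The signs follow Section 3.1 of [1]; the pseudocode there has the drift reversed.

All limits are taken as $\lambda\to\infty$, with an arbitrary choice of $\beta=\beta(\lambda)\in[\lambda,\infty]$.

### 2.2 Regular Objectives

Let $\Phi(u)=\int_0^u\phi$, $G_c=\Phi(F-c)$ and $G=G_{F_*}$. On $\{F>c\}$,
$$\nabla^2G_c=\phi(F-c)\nabla^2F+\phi'(F-c)\nabla F\nabla F^\top. \tag{2}$$

**Definition 2.1 (Nonflat).** $F$ is nonflat if, for almost every $x$, the affine function $t\mapsto\det(\nabla^2F(x)+t\nabla F(x)\nabla F(x)^\top)$ is not identically zero.

Every real-analytic $F$ with a nondegenerate critical point is nonflat.

**Definition 2.2 (Regular).** $F$ is regular if it has a unique minimizer $x_*$, the Hessian $H=\nabla^2F(x_*)$ is positive definite, and $0\in\mathbb R^{2n}$ is a regular value of
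$$\Psi(x,\omega,e)=\big(\nabla\partial_\omega G(x),\ \nabla\partial_\omega\partial_eG(x)\big),\qquad x\ne x_*,\quad \omega,e\in\mathbb S^{n-1}.$$

*Remark.* Regular functions form an open dense subset of $C^\infty(\mathbb T^n)$, and they are nonflat (Lemma A.1).

At distance $\lambda^{-1/4}$ from $x_*$, the algorithm is described by the map
$$S(y)=y-\sigma(y)Hy,\qquad \sigma(y)=\eta\big(1+\vartheta Q(y)^2\big),\qquad Q(y)=\tfrac12y^\top Hy.$$
Let $\mathcal B=\{y:S^k(y)\to0\}$ and $\kappa=\operatorname{vol}\mathcal B$. Lemma A.5 shows that $0<\kappa<\infty$. If $H=\mu I_n$, then $\mathcal B$ is the ball of radius $\big(4(2-\eta\mu)/(\eta\vartheta\mu^3)\big)^{1/4}$.

## 3 Main Results

All proofs are given in the appendices.

### 3.1 Theory

Define a Markov chain $Y_k$ on $(\mathbb T^n)^M$ with $Y_0\sim\rho_0^{\otimes M}$. In each step, the best particle moves by $g(x)=x-\eta\nabla F(x)$, and the others are resampled independently and uniformly.

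**Theorem 3.1.** *Suppose $F$ is nonflat. For each $k$, the law of $(X_k,c_k)$ converges in total variation to that of $(Y_k,\min_iF(Y_k^i))$.*

*Suppose also that $\|\nabla F\|^2\ge2\mu(F-F_*)$ on $\{F-F_*\le a\}$ for some $\mu,a>0$, and let $v$ be the volume of this set. Then for all $k,j\ge0$,*
$$\liminf_{\lambda\to\infty}\ \mathbb P\big(c_{k+j}-F_*\le(1-\eta\mu)^ja\big)\ \ge\ 1-(1-v)^{(M-1)k}.$$
*If $\beta=\infty$, the same bound holds for the intersection of these events over $j$. In particular, $\mathbb P(\lim_kc_k=F_*)\to1$.*

Such $\mu,a$ exist for every regular $F$. AdaVol outputs an average of the particles, so we also need all of them to arrive. Define
$$W=\{x:F(x)-F_*\le\lambda^{-2/3}\},\qquad \tau=\inf\{k:X^1_k,\dots,X^M_k\in W\}.$$

**Theorem 3.2.** *Suppose $F$ is regular. For every $t>0$,*
$$\lim_{\lambda\to\infty}\mathbb P\big(\tau\le t\lambda^{n/4}\big)=\big(1-e^{-\kappa t}\big)^{M-1}.$$
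*If $\beta=\infty$, every particle converges linearly to $x_*$ after time $\tau$. Consequently,*
$$\lim_{\lambda\to\infty}\mathbb P\Big(\lim_{k\to\infty}X_k^i=x_*\ \text{ for all } i\Big)=1.$$

When $F_*$ is known, one particle suffices.

**Corollary 3.3.** *Suppose $F$ is regular. Under the iteration*
$$x_{k+1}=x_k-\eta\big(1+\lambda\phi(F(x_k)-F_*)\big)\nabla F(x_k),$$
*the volume of the basin of attraction of $x_*$ tends to one.*

*Remark.* At $\beta=\infty$, two features of Theorem 3.2 cannot be removed. First, with $M=1$, AdaVol is ordinary gradient descent. Second, if all particles start close enough to a spurious nondegenerate local minimum, their steps stay below $1/L$ and they converge to it. When $\rho_0$ is positive there, the failure probability is therefore positive for every $\lambda$.

### 3.2 Comparison with the Diffusion

The diffusion behaves very differently from its discretization.

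**Proposition 3.4.** *Let $U$ be a closed ball, centered at a critical point $x_0$, on which $\nabla^2F\succeq\mu I_n\succ0$. Put $D=\min_{\partial U}F-F(x_0)$. Let $X_t$ solve (1) with any progressively measurable threshold $c_t$, starting in $U\cap\{F-F(x_0)\le D/2\}$. If $\max\{\lambda,16\vartheta\}\le\beta<\infty$, then*
$$\mathbb P(X\text{ leaves }U\text{ by time }t)\le e^{-\beta D/4}+\tfrac12nLe^{nL/\mu}(1+\lambda)\,t\,e^{-\beta D/2}.$$

Take $\lambda=\beta$ and start all particles in such a spurious well. The diffusion stays there for exponential time, while AdaVol finds the global basin in $O(1)$ iterations. In this regime, the success of the algorithm comes from the instability of its discretization.

The theorems also favor returning the best particle rather than the average, since waiting for consensus takes order $\lambda^{n/4}$ iterations.

## 4 Conclusion and Future Work

On generic periodic landscapes, AdaVol with large gain is a global optimizer even at zero temperature, and its consensus time has an explicit limit law.

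The limiting search is uniform, so its cost $1/v$ can be exponential in $n$. We have not proved a rate in $\lambda$ for the failure probability. Our theorems also do not cover the Rastrigin experiment that prompted the question, because quadratic growth makes very large steps diverge. A version for confining objectives with bounded $\eta\lambda$ remains open.

## A Preparation for the Proof

We normalize $F_*=0$. For regular $F$ we also set $x_*=0$ and represent $\mathbb T^n$ by $[-\frac12,\frac12)^n$, so that $F(x)\asymp\|x\|^2$. Throughout, $\lambda$ is large and constants do not depend on $\lambda$ or $\beta$.

We write $T_\#b$ for the image of $b\,dx$ under $T$, and $\|\cdot\|_1$ for the total variation norm. Constants are identified with multiples of Lebesgue measure. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

We use three standard facts.

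**(O)** Let $0<\delta\le1$. Let $b$ be smooth and supported in a fixed compact set, with $|\partial^\alpha b|\le C\delta^{-|\alpha|}$ for $|\alpha|\le\ell$. Suppose that on this support the real function $\varphi$ has bounded derivatives of orders $1,\dots,\ell+1$, and $\|\nabla\varphi\|\ge\delta/C$. Then $|\int be^{is\varphi}|\le C'(|s|\delta^2)^{-\ell}$ [13, Theorem 7.7.1].

**(R)** Let $0$ be a regular value of a $C^1$ map $f$ into $\mathbb R^d$, and let $K$ be compact. Then $\operatorname{vol}(K\cap\tilde f^{-1}E)\le C\operatorname{vol}E$ for all Borel $E$ in a fixed neighborhood of $0$, uniformly over $\tilde f$ that are $C^1$-close to $f$ near $K$. This follows by using the components of $\tilde f$ as coordinates in finitely many charts.

**(T)** If $0$ is a regular value of a smooth map $(w,p)\mapsto f_w(p)$, then it is a regular value of $f_w$ for almost every $w$ [14, Chapter 2].

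We also use the decomposition $T_{c,z}=-\eta\lambda\nabla G_c+P$, where
$$P=x-\eta\Big(1-\frac\lambda\beta\phi'(F-c)\Big)\nabla F+\sqrt{\frac{2\eta\lambda}\beta}\sqrt{\lambda^{-1}+\phi(F-c)}\;z. \tag{3}$$
Where $F-c$ is bounded below by a positive constant, each derivative of $P$ is $O(1+\|z\|)$.

**Lemma A.1.** *Regular functions are open and dense. If $F$ is regular, then $0$ is a regular value of $\Psi^1(x,\omega)=\nabla^2G(x)\omega$ on $\{x\ne x_*\}$, and $F$ is nonflat.*

*Proof.* Having a unique, nondegenerate minimizer is an open and dense property. By (2), $\Psi$ has no zeros in any ball around the minimizer on which $\nabla^2F\succ0$. Outside a smaller ball, $\Psi$ depends continuously in $C^1$ on $F$. This proves openness.

For density, choose smooth $g_1,\dots,g_p$ that vanish near $x_*$ and whose 3-jets span at every point outside the smaller ball. Put $G^w=G+\sum w_ig_i$. At these points the derivative of the corresponding $\Psi$ in $w$ is onto. Indeed, if $(\xi,\xi')$ annihilates its image, then $\partial_\xi\partial_\omega+\partial_{\xi'}\partial_\omega\partial_e$ is the zero operator, so $\xi=\xi'=0$. By (T), $F_*+\Phi^{-1}(G^w)$ is regular for almost every small $w$. This function equals $F$ near $x_*$ and tends to $F$ smoothly as $w\to0$.

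Now let $F$ be regular and $\Psi^1(x,\omega)=0$. If $D_x\Psi^1=\nabla^2\partial_\omega G$ is invertible, then $D\Psi^1$ is onto. Otherwise $\Psi(x,\omega,e)=0$ for some $e$, so $D\Psi$ is onto, and hence so is $D\Psi^1$. The zero set of $\Psi^1$ thus has dimension $n-1$, and its projection to $\mathbb T^n$ is null. So $\det\nabla^2G\ne0$ almost everywhere, and (2) shows that $F$ is nonflat. ∎

**Lemma A.2.** *Let $F$ be nonflat. For almost every $c$, every fixed $z$, and every $b\in L^1$ vanishing outside $\{F>c\}$,*
$$\Big\|(T_{c,z})_\#b-\int b\Big\|_1\to0.$$

*Proof.* The function $\phi'/\phi$ is strictly decreasing on $(0,\infty)$. By (2), for almost every $x$ at most one $c<F(x)$ makes $\nabla^2G_c(x)$ singular. By Fubini's theorem, for almost every $c$ the open set $\{F>c,\ \det\nabla^2G_c\ne0\}$ has full measure in $\{F>c\}$.

By density, we may assume that $b$ is smooth with compact support in this set. By (3) and (O), the Fourier coefficient of $(T_{c,z})_\#b$ at $m\neq0$ is $O((\lambda\|m\|)^{-n-1})$. Summing over $m$ proves the claim. ∎

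For the rest of this appendix, $F$ is regular and $T=T_{c,z}$ with $c\ge0$ and $\|z\|\le\log\lambda$. Estimates are uniform in $c$ and $z$. Near $0$ we regard $T$ as a map into $\mathbb R^n$. Fix a small $r_0$ such that $\nabla^2F\succ0$ on $\{\|x\|\le4r_0\}$.

**Lemma A.3.** *There exist $a_0,\delta_0>0$, $\gamma\in(0,1)$ and $R\ge2$ with the following properties.*

*(i) If $F(x)\le a_0$ and $F(x)-c\le\delta_0\lambda^{-1/2}$, then $F(Tx)\le\max\{\gamma F(x),\lambda^{-2/3}\}$. If also $\beta=\infty$, then $F(Tx)\le\gamma F(x)$. In particular, $T(W)\subset W$.*

*(ii) If $R\lambda^{-1/4}\le\|x\|\le4r_0$ and $F(x)\ge2c$, then*
$$\|Tx\|\ge\frac{\lambda\|x\|^5}{C},\qquad \|DT(x)^{-1}\|\le\frac C{\lambda\|x\|^4},\qquad \|\partial^\alpha T(x)\|\le C_\alpha\lambda\|x\|^{5-|\alpha|}. \tag{4}$$

*Proof.* (i) For small $\delta_0$ we have $Tx=x-s\nabla F(x)+\xi$, with $s\in[\eta/2,1/L]$ and $\|\xi\|^2\le C\beta^{-1}\log^2\lambda$. Since $L\le1/s$,
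$$F(Tx)\le F(x)-\frac s2\|\nabla F(x)\|^2+\frac{\|\xi\|^2}{2s}.$$
For small $a_0$ we have $\|\nabla F\|^2\ge F/C$ on $\{F\le a_0\}$, and the claim follows.

(ii) Suppose $\lambda^{-1/4}\le\|x\|\le4r_0$ and $F(x)\ge2c$. Then $F-c\asymp\|x\|^2$ and $\phi(F-c)\asymp\|x\|^4$. By (2), (3) and the chain rule,
$$\|\nabla G_c\|\asymp\|x\|^5,\qquad \nabla^2G_c\succeq C^{-1}\|x\|^4I_n,\qquad \|\partial^\alpha\nabla G_c\|\le C_\alpha\|x\|^{5-|\alpha|},$$
$$\|\partial^\alpha P\|\le C_\alpha\big(\|x\|+\|x\|^2\log\lambda\big)\|x\|^{-|\alpha|}.$$
For $\|x\|\ge R\lambda^{-1/4}$, the relative contribution of $P$ is $O(R^{-4}+\lambda^{-1/4}\log\lambda)$. Take $R$ large. ∎

The next lemma is the central estimate. Its error is $o(\lambda^{-n/4})$, so it can be summed over the whole consensus time. Set
$$r=\lambda^{-1/6},\qquad \varepsilon_0=\frac1{20(4n^2+1)(2n+1)},\qquad \ell=\frac n{\varepsilon_0},$$
and define, for functions on $\mathbb T^n$ or $\mathbb R^n$,
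$$\|b\|_*=\max_{|\alpha|\le\ell}\ \sup_x\|x\|^{n+|\alpha|}|\partial^\alpha b(x)|.$$

**Lemma A.4.** *After decreasing $a_0$, the following holds. If $c\le a_0$ and $b\in C^\infty(\mathbb T^n)$ is supported in $\{\|x\|\ge r/2,\ F\ge2c\}$, then*
$$\Big\|T_\#b-\int b\Big\|_1\le C\lambda^{-n/4-1/5}\|b\|_*.$$

*Proof.* Assume $\|b\|_*=1$ and put $\nu=T_\#b$, so that $\hat\nu(m)=\int be^{-2\pi im\cdot T}$. By a fixed partition of unity, we may assume that $b$ is supported either in $\{\|x\|\le4r_0\}$ or in a ball $U\subset\{\|x\|\ge2r_0\}$ of small fixed diameter $s_0$.

In the first case, (4) shows that each integration by parts gains a factor $C(\lambda\|m\|\|x\|^5)^{-1}$. For $m\ne0$ this gives
$$|\hat\nu(m)|\le C\int_{\|x\|\ge r/2}\|x\|^{-n}(\lambda\|m\|\|x\|^5)^{-\ell}dx\le C(\lambda^{1/6}\|m\|)^{-\ell}.$$
Summing over $m$ proves the claim. We treat the second case in three steps.

*Step 1: sublevel sets.* Put $B=-(\eta\lambda)^{-1}DT^\top$. Take $a_0$ so small that $F>2a_0$ on $\{\|x\|\ge r_0\}$. On this set, (3) shows that $B$ has bounded derivatives and
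$$\|B-\nabla^2G\|_{C^2}\le C(a_0+\lambda^{-1}\log\lambda).$$
For small $a_0$, Lemma A.1 and (R) give
$$\operatorname{vol}\{(x,\omega)\in U\times\mathbb S^{n-1}:\|B(x)\omega\|\le\delta\}\le C\delta^n. \tag{5}$$
Here $\mathbb S^0$ carries counting measure. For $0<s\le s_0$, the map
$$(x,\omega,e)\mapsto\Big(B(x)\omega,\ \frac{B(x+se)-B(x)}s\,\omega\Big)$$
is $C^1$-close to $\Psi$. By (R) and (5), the set of $(x,\omega,e)$ with $x\in U$, $\|B(x)\omega\|\le\delta$ and $\|B(x+se)\omega\|\le\delta$ has volume at most $C\delta^n\min\{1,\delta/s\}^n$.

Let $V(\omega,\delta)=\operatorname{vol}\{x\in U:\|B(x)\omega\|\le\delta\}$. Writing a pair of points of $U$ as $(x,x+se)$, we obtain for small $\delta$
$$\int V(\omega,\delta)^2d\omega\le C\int_0^{s_0}s^{n-1}\delta^n\min\{1,\delta/s\}^nds\le C\delta^{2n}\log\frac1\delta. \tag{6}$$

*Step 2: low frequencies.* Let $N_0=\lambda^{4n^2}$. Consider a dyadic shell $N\le\|m\|<2N$ with $1\le N\le2N_0$, and put $\delta=(\lambda N)^{-1/2+\varepsilon_0}$ and $\omega_m=m/\|m\|$. Splitting $b$ with the cutoff $\chi(\|B\omega_m\|/\delta)$ and applying (O) gives
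$$|\hat\nu(m)|\le CV(\omega_m,2\delta)+C(\lambda N)^{-2n}.$$

On the cap $\|\omega-\omega_m\|\le\delta$, which has measure at least $\delta^{n-1}/C$, we have $V(\omega_m,2\delta)\le V(\omega,C\delta)$. A given $\omega$ lies in at most $CN(1+N\delta)^{n-1}$ of these caps, because the corresponding $m$ lie in a cylinder of length $2N$ and radius $2N\delta$. Averaging over the caps and using (6),
$$\sum_{N\le\|m\|<2N}V(\omega_m,2\delta)^2\le C\big(N\delta^{n+1}+N^n\delta^{2n}\big)\log\frac1\delta\le C\lambda^{-(n+1)/2}(\lambda N)^{(2n+1)\varepsilon_0}.$$
The last factor is $O(\lambda^{1/20})$, and there are $O(\log\lambda)$ shells. Hence
$$\sum_{0<\|m\|\le2N_0}|\hat\nu(m)|^2\le C\lambda^{-n/2-2/5}.$$

Let $\Theta$ be the kernel with $\hat\Theta(m)=\chi(\|m\|/N_0)$. Poisson summation gives $\|\Theta\|_1\le C$, and Parseval's identity gives
$$\Big\|\nu*\Theta-\int b\Big\|_1\le C\lambda^{-n/4-1/5}.$$

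*Step 3: high frequencies.* If the least singular value of $B(x)$ is at most $\delta$, then $\|B(x)\omega\|\le C\delta$ on a cap of radius $\delta$. By (5), such $x\in U$ have total volume at most $C\delta$.

Put $t=\lambda^{-n^2}$ and $b'=b\,(1-\chi(|\det B|/t))$. Then $\|b-b'\|_1\le Ct^{1/n}=C\lambda^{-n}$. On the support of $b'$ we have $\|B\omega\|\ge t/C$ for all unit $\omega$. For $\|m\|\ge N_0=t^{-4}$, (O) therefore gives
$$|\widehat{T_\#b'}(m)|\le C(\lambda\|m\|t^2)^{-\ell}\le C\lambda^{-\ell}\|m\|^{-\ell/2}.$$
Thus $\|\nu-\nu*\Theta\|_1\le C\|b-b'\|_1+C\lambda^{-\ell}\le C\lambda^{-n}$. Together with Step 2, this proves the lemma. ∎

**Lemma A.5.** *Let $\mathcal E$ be the set of points whose $S$-orbit tends to infinity and avoids $\{\det DS=0\}$. The sets $\mathcal B$ and $\mathcal E$ are open, $\mathcal E$ contains all sufficiently large $y$, and $\mathbb R^n\setminus(\mathcal B\cup\mathcal E)$ is null. Moreover, $S^k\to0$ uniformly on compact subsets of $\mathcal B$.*

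*Proof.* For large $y$, $DS(y)$ is invertible and $\|Sy\|\ge\|y\|^2$. This gives the claims about $\mathcal E$. Let $\mu_1$ be the largest eigenvalue of $H$. The set $\{\sigma\mu_1<2\}$ is an open ellipsoid containing $0$, and $S$ contracts $Q$ uniformly on each smaller concentric ellipsoid. This gives the claims about $\mathcal B$.

Since $\det DS$ is a nonzero polynomial, preimages of null sets under $S$ are null. It therefore suffices to show that the bounded orbits $(y_k)$ with $\sigma(y_k)\mu_1\ge2$ for all $k$ start in a null set.

Let $\Pi$ be the orthogonal projection onto the top eigenspace of $H$. We may assume $\Pi y_0\ne0$. Since $\|\Pi y_{k+1}\|=(\sigma(y_k)\mu_1-1)\|\Pi y_k\|$, boundedness forces $\sigma(y_k)\to2/\mu_1$. In the variables $p=\log\|\Pi y\|$ and $w=y-\Pi y$, the dynamics is
$$p'=p+\log(\sigma\mu_1-1),\qquad w'=(I_n-\sigma H)w,\qquad \sigma=\sigma(p,w).$$
The matrix $I_n-2H/\mu_1$ has norm less than one on $\ker\Pi$. So $w_k\to0$, and $(p_k,w_k)$ tends to the unique point $(p_*,0)$ at which $\sigma\mu_1=2$.

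At this fixed point the derivative is block diagonal, expanding in $p$ and contracting in $w$. For two orbits in a small neighborhood, the inequality $|\Delta p|>\|\Delta w\|$ is thus preserved and makes $|\Delta p|$ grow geometrically. For each $w$, at most one $p$ therefore has its whole orbit in that neighborhood. The corresponding $y$ form a null set, and so do their iterated preimages. ∎

Call $T_{c,z}$ *admissible* if $0\le c\le\lambda^{-2/3}$ and $\|z\|\le\log\lambda$. Put $q=\lambda^{-n/4}$.

**Lemma A.6.** *Uniformly over $N\ge0$ and over sequences $T_0,T_1,\dots$ of admissible maps,*
$$\operatorname{vol}\{x\in\mathbb T^n:T_{N-1}\circ\cdots\circ T_0(x)\notin W\}=e^{-\kappa qN}+o(1).$$

*Proof.* Let $u_N=\mathbf 1_{W^c}$, $u_k=u_{k+1}\circ T_k$ and $\bar u_k=\int_{\mathbb T^n} u_k$. Put $\zeta(x)=\chi(\|x\|/r)$. Lemma A.4, applied to $1-\zeta$, gives
$$\int u_k(1-\zeta)=\bar u_{k+1}\int(1-\zeta)+o(q),\qquad\text{and hence}\qquad |\bar u_k-\bar u_{k+1}|\le Cr^n. \tag{7}$$
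It remains to follow the mass carried by $\zeta$.

*Step 1: the local limit.* In the variable $y=\lambda^{1/4}x$, Taylor's formula shows that admissible maps converge to $S$. The convergence is locally uniform on $\mathbb R^n$, holds with all derivatives on compact subsets of $\mathbb R^n\setminus\{0\}$, and is uniform in $c$ and $z$. Enlarge $R$ so that $\{\|y\|\ge R\}\subset\mathcal E$, and so that (4) makes $\|y\|$ at least square in each step to which it applies.

Fix $\varepsilon>0$; constants may now depend on it. By Lemma A.5, we can choose

- a compact $K\subset\mathcal B$ with $\operatorname{vol}K\ge\kappa-\varepsilon$, and
- a smooth $\psi:\mathbb R^n\to[0,1]$, supported in $\mathcal E$ and equal to $1$ for $\|y\|\ge R$, with $\kappa\le\int(1-\psi)\le\kappa+\varepsilon$.

Put $\psi_\lambda(x)=\psi(\lambda^{1/4}x)$ and $b_0=\zeta\psi_\lambda$, so that $\zeta=(1-\psi_\lambda)+b_0$. In Steps 2–4 we assume $N-k\ge\log^2\lambda$.

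*Step 2: captured mass.* Points of $\lambda^{-1/4}K$ reach $\{F\le\delta_0\lambda^{-1/2}\}$ in a bounded number of steps. By Lemma A.3(i), they enter $W$ after $O(\log\lambda)$ further steps and stay there. So $u_k$ vanishes on $\lambda^{-1/4}K$, and
$$0\le\int u_k(1-\psi_\lambda)\le2\varepsilon q. \tag{8}$$

*Step 3: expelled mass.* On $\mathbb R^n$, define for $j\ge1$
$$b_j=\zeta\cdot(T_{k+j-1})_\#b_{j-1},\qquad f_j=(1-\zeta)\cdot(T_{k+j-1})_\#b_{j-1}.$$
By compactness and Step 1, rescaled orbits starting in $\operatorname{supp}\psi$ stay in a fixed compact subset of $\mathcal E$ until they enter $\{\|y\|>R\}$, which takes a bounded number of steps. Afterwards $\|y\|$ at least squares in each step while $x\in\operatorname{supp}\zeta$. Hence $b_J=0$ for some $J=O(\log\log\lambda)$. Since $S\ne0$ and $DS$ is invertible on that compact subset, (4) holds on every $\operatorname{supp}b_j$, with larger constants.

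We claim that $\|T_\#b_j\|_*\le C\|b_j\|_*$ for admissible $T$. The upper bounds in (4) also hold on the ball of radius $\|x\|/2$ about any $x\in\operatorname{supp}b_j$. By rescaling and the inverse function theorem, $T$ is injective on the ball of radius $\|x\|/C$ about $x$.

The preimages of a point $x'$ in $\operatorname{supp}b_j$ thus satisfy $\lambda\|x\|^5\asymp\|x'\|$ and are separated by $\|x\|/C$, so their number is bounded. Each inverse branch has derivatives $O(\|x\|\|x'\|^{-|\alpha|})$. Its contribution to $\partial^\alpha T_\#b_j(x')$ is therefore at most
$$C\|b_j\|_*\,\|x\|^{-n}\,(\|x\|/\|x'\|)^n\,\|x'\|^{-|\alpha|}.$$
This proves the claim.

Multiplication by $\zeta$ is bounded in $\|\cdot\|_*$, and $\|b_0\|_*\le Cr^n$. For $j\le J$ we conclude that
$$\|f_j\|_*\le C^{J+1}r^n\le r^n(\log\lambda)^C,\qquad \operatorname{supp}f_j\subset\{r\le\|x\|\le C\lambda^{1/6}\}.$$
Regarding the $u_k$ as periodic functions, we also have
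$$\sum_j\int f_j=\int b_0,\qquad \sum_j\int u_{k+j}f_j=\int u_kb_0.$$

*Step 4: return to the uniform law.* Let $\tilde f_j=\sum_{m\in\mathbb Z^n}f_j(\cdot+m)$. On the fundamental domain, the terms with $m\ne0$ have total $C^\ell$ norm at most
$$C\|f_j\|_*\sum_{0<\|m\|\le C\lambda^{1/6}}\|m\|^{-n}\le r^n(\log\lambda)^C.$$
Put $\zeta_1(x)=\chi(2\|x\|/r)$. Since $\zeta_1f_j=0$,
$$\int\zeta_1\tilde f_j\le r^{2n}(\log\lambda)^C,\qquad \|(1-\zeta_1)\tilde f_j\|_*\le1.$$
Lemma A.4 now gives
$$\int u_{k+j}f_j=\bar u_{k+j+1}\int f_j+O\big(r^{2n}(\log\lambda)^C+\lambda^{-1/5}q\big).$$
By (7), replacing each $\bar u_{k+j+1}$ by $\bar u_{k+1}$ costs $O(Jr^{2n})$ in total. Since $r^{2n}=\lambda^{-n/3}$, summing over $j$ yields
$$\int u_kb_0=\bar u_{k+1}\int b_0+o(q). \tag{9}$$

*Step 5: iteration.* Adding (7), (8) and (9), we find
$$|\bar u_k-(1-\kappa q)\bar u_{k+1}|\le(3\varepsilon+o(1))\,q\qquad\text{for } N-k\ge\log^2\lambda.$$
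For $N-k\le\log^2\lambda+1$, (7) and $\operatorname{vol}W\to0$ give $\bar u_k=1-o(1)$. Summing a geometric series, we obtain $|\bar u_0-e^{-\kappa qN}|\le3\varepsilon/\kappa+o(1)$, uniformly in $N$. Let $\varepsilon\to0$. ∎

## B Main Proof

**Proof of Theorem 3.1.** Nondegenerate critical points are isolated, so nonflatness implies $\nabla F\ne0$ almost everywhere. Thus $F$ maps absolutely continuous laws to absolutely continuous laws. Since $\eta L<1$, the map $g$ is a diffeomorphism. Each $Y_k$ therefore has a density, and its best particle is almost surely unique.

We prove the convergence by induction on $k$, the case $k=0$ being trivial. Markov kernels contract total variation, so we may assume that $X_k=Y_k$ and $c_k=\min_iF(Y_k^i)$.

Condition on the Gaussian vectors, on the index of the best particle, and on its position $x$. The other particles then have a joint density on $\{F>F(x)\}^{M-1}$ that does not depend on $\lambda$. For almost every $x$, Lemma A.2 applies with $c=F(x)$ in each coordinate. Product functions span a dense subspace of $L^1$, so the next joint law of these particles tends to the uniform law. Dominated convergence allows us to integrate over the conditioning.

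The best particle moves to $g(x)+\sqrt{2\eta/\beta}\,z$, because $\phi(0)=\phi'(0)=0$. The translation tends to zero, and translations act continuously on $L^1$. Moreover, $F(g(x))<F(x)$ almost surely, so $c_{k+1}=\min_iF(X_{k+1}^i)$ with probability tending to one. This completes the induction.

The chain $Y$ makes $(M-1)k$ independent uniform draws in $k$ steps, and its best value never increases. That value is therefore at most $a$ with probability at least $1-(1-v)^{(M-1)k}$. On $\{F\le a\}$,
$$F(g(x))\le F(x)-\frac\eta2\|\nabla F(x)\|^2\le(1-\eta\mu)F(x),$$
which gives the stated bound. If $\beta=\infty$, then $c_k=\min_iF(X_k^i)$ for all $k$, and the best particle of AdaVol moves exactly by $g$. The contraction then holds at all later times. ∎

**Proof of Theorem 3.2.** With probability $1-o(1)$, all Gaussian vectors up to time $\lambda^n$ have norm at most $\log\lambda$. On this event no particle leaves $W$, by Lemma A.3(i). It therefore suffices to find the probability that all particles are in $W$ at time $\lfloor t/q\rfloor$.

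*Step 1: one particle finds the global basin.* Fix a small $a\in(0,a_0]$. Choose $k_0$ such that $\min_iF(Y^i_{k_0-1})\le a$ with probability at least $1-a$. By Theorem 3.1, up to an error $a+o(1)$, the state at time $k_0$ is a mixture of states of the following form:

- one particle, the *anchor*, is at a given point of $\{F\le a\}$;
- the other $M-1$ particles are independent and uniform;
- the threshold is the least of the current values.

We restart the clock from such a state and condition on all later Gaussian vectors. We replace any of norm above $\log\lambda$ by zero, at a cost of $o(1)$ on our time horizon. The estimates below are uniform in these data.

*Step 2: the anchor enters $W$.* Run the anchor alone, and let $\tilde c_j$ be its running minimum. By induction using Lemma A.3(i), its value equals $\tilde c_j$ until it enters $W$, and is always at most $\max\{\gamma^ja,\lambda^{-2/3}\}$. So it lies in $W$ at time $j_1=\lceil\log^2\lambda\rceil$.

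Put $r_j=r+C\sqrt{\gamma^ja}$, with $C$ so large that $F>2\tilde c_j$ on $\{\|x\|\ge r_j\}$. Put $\chi_j(x)=1-\chi(\|x\|/r_j)$, so that $\|\chi_j\|_*\le C$.

Drive the other particles with the thresholds $\tilde c_j$; they are then independent. For one of them, with maps $T_j$, define $p_0=1$ and $p_{j+1}=(T_j)_\#(\chi_jp_j)$. The measure $p_j$ is a lower bound for its law at time $j$, restricted to the event that it was in $\{\|x\|\ge r_l\}$ at every time $l<j$. Lemma A.4 gives
$$\|p_{j+1}-1\|_1\le\|p_j-1\|_1+Cr_j^n,\qquad\text{so}\qquad \|p_{j_1}-1\|_1\le Ca^{n/2}+o(1).$$

With probability at least $1-Ca^{n/2}-o(1)$, all $M-1$ particles satisfy these events and lie outside $W$ at time $j_1$. None of them then reaches the threshold, so this system coincides with AdaVol.

Up to a total variation error $Ca^{n/2}+o(1)$, we may thus restart from a state with the anchor in $W$, a given threshold in $[0,\lambda^{-2/3}]$, and the other particles independent and uniform. All later maps are admissible. The elapsed time is $k_0+j_1=o(1/q)$.

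*Step 3: the joint law.* Captured particles can still change the threshold, so the remaining particles are not independent. For a set $I$ of non-anchor particles, consider the system consisting of the anchor and $I$. Let $\tau_i^I$ be the time at which $i\in I$ enters $W$. Put $\tau^I=\max_{i\in I}\tau_i^I$ and $\tau^\emptyset=0$. We show by induction on $|I|$ that
$$\mathbb P(q\tau^I\le t)\to(1-e^{-\kappa t})^{|I|}.$$

Before time $\tau_i^I$, particle $i$ does not affect the threshold. It is therefore driven by the thresholds of the system $I\setminus\{i\}$, which do not depend on its initial position. Conditionally on the other initial positions, Lemma A.6 shows that the law of $q\tau_i^I$ converges uniformly to the exponential law of rate $\kappa$. In particular, $q\tau_i^I$ is asymptotically independent of $q\tau^{I\setminus\{i\}}$.

Up to and including time $\tau_i^I$, the other particles have the same positions in the two systems. Distinguishing which particle arrives last gives
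$$\sum_{i\in I}\mathbb P\big(\tau^{I\setminus\{i\}}<\tau_i^I\le t/q\big)\ \le\ \mathbb P(q\tau^I\le t)\ \le\ \sum_{i\in I}\mathbb P\big(\tau^{I\setminus\{i\}}\le\tau_i^I\le t/q\big).$$
By the induction hypothesis, both sums tend to
$$|I|\int_0^t\kappa e^{-\kappa s}(1-e^{-\kappa s})^{|I|-1}ds=(1-e^{-\kappa t})^{|I|}.$$
Taking $|I|=M-1$ and then $a\to0$ proves the limit law.

If $\beta=\infty$, Lemma A.3(i) gives $F(X^i_{\tau+j})\le\gamma^j\lambda^{-2/3}$ for all $i$ and $j$. Since $F\asymp\|x\|^2$, every particle converges linearly to $x_*$ on $\{\tau<\infty\}$. Letting $t\to\infty$ in the limit law shows that $\mathbb P(\tau<\infty)\to1$. ∎

**Proof of Corollary 3.3.** Apply Lemma A.6 with $\beta=\infty$, $T_k=T_{0,0}$ and $qN\to\infty$. By Lemma A.3(i), $W$ lies in the basin of $x_*$. ∎

**Proof of Proposition 3.4.** Since $(\phi')^2\le4\vartheta\phi$, we have $\beta^{-1}\lambda\phi'\le\beta^{-1}\sqrt{\vartheta\lambda}\,h\le h/4$. Let $E=e^{\beta(F-F(x_0))/2}$. By Itô's formula, the drift of $E(X_t)$ is at most
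$$hE\Big(\frac{nL}2-\frac\beta8\|\nabla F\|^2\Big).$$
This is positive only if $\beta\|\nabla F\|^2<4nL$. In $U$ we have $F-F(x_0)\le\|\nabla F\|^2/(2\mu)$, so at such points $E\le e^{nL/\mu}$. The drift in $U$ is therefore at most $\frac12nLe^{nL/\mu}(1+\lambda)$.

Initially $E\le e^{\beta D/4}$, while $E\ge e^{\beta D/2}$ on $\partial U$. Optional stopping and Markov's inequality complete the proof. ∎
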